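\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sd}{sd}

\title{A Tight Collapse Threshold for Set-Function Embeddings\\ of Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GESF model of graph embedding asks each node's vector to be a learned set function of its neighbors' vectors. Its universality theorem says that any continuous set function can be approximated, but not which functions admit a non-constant embedding. We determine, up to absolute constants, how sensitive such a function must be on a random $\Delta$-regular graph. For fixed $\Delta\ge3$ and dimension $d\le\Delta$, as the number of nodes grows, the least Wasserstein--Lipschitz constant that admits a non-constant embedding is $\Theta(\sqrt{\Delta/d})$ with high probability. Below this order, every function shrinks the variance of every embedding, even when both are chosen after seeing the graph. Above it, for large $\Delta$, every binary labeling can be read on $99\%$ of the nodes from an embedding with zero representation error. The construction beats the spectral barrier by a factor of order $\sqrt d$, and the lower bound cannot be deduced from the spectral gap.
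\end{abstract}

\section{Introduction}

A node embedding assigns a vector $x^v\in\R^d$ to each node $v$ of a graph. GESF \cite{gesf} and its successor PINE \cite{pine} tie these vectors to the graph through the equations
\begin{equation}\label{eq:model}
x^v=f(X^v)\qquad\text{for all }v,
\end{equation}
where $X^v$ lists the vectors of the neighbors of $v$. Both $x$ and $f$ are learned. Theorem~3.1 of \cite{gesf} justifies writing $f$ as an encoder, a sum and a decoder, since this form approximates every continuous set function on a compact domain.

That theorem does not address the solutions of \eqref{eq:model}. If $f$ reacts weakly to its inputs, all nodes must receive the same vector. If $f$ may react arbitrarily strongly, it can interpolate almost any embedding. We ask how insensitive $f$ can be while keeping the nodes apart. The answer limits every improvement of the model that keeps \eqref{eq:model} and changes the parameterization of $f$.

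We measure the sensitivity $L$ of $f$ by its Lipschitz constant in the Wasserstein distance, so the mean has $L=1$. For random $\Delta$-regular graphs, with $\Delta\ge3$ and $d\le\Delta$ fixed and the number of nodes tending to infinity, we prove that with high probability
\begin{itemize}
\item every $f$ multiplies the standard deviation of every embedding by at most $O(L\sqrt{d/\Delta})$, so bounded sensitivity requires dimension \emph{linear} in the degree;
\item sensitivity $O(\sqrt{\Delta/d})$ suffices for an exact non-constant solution, and for large $\Delta$ it suffices to fit any binary labeling on $99\%$ of the nodes;
\item reading the neighbors at steps $1,\dots,R$, for any fixed $R$, lowers the required total sensitivity by at most a factor $O(\sqrt{\log\Delta})$.
\end{itemize}
For bounded embeddings and finite function classes we also prove a lower bound at every graph size.

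The main obstacle to the lower bound is that $x$ is chosen after the graph, so the vectors around a node are not independent samples. We show that the embedding can bias a neighborhood by only $O(d)$ nats per scale, and we sum the effects over scales. The construction spends this budget on an error-correcting code. A node's symbol can then be recovered from its neighbors' symbols even if a small multiple of $\sqrt{d\Delta}$ of them are changed.

\section{Related Work}

Earlier guarantees differ in what they assume about $f$ and about the dependence of $x$ on the graph. To our knowledge, none gives the tradeoff between sensitivity, degree and dimension in \eqref{eq:model}.

\paragraph{Set Functions}
Sum decompositions were popularized by \cite{deepsets}. Their limits have mostly been studied through the latent width needed for universality \cite{wagstaff,amir,syed}. Our lower bound allows any width and does not assume a sum decomposition.

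\paragraph{Fixed Points and Oversmoothing}
Contraction arguments \cite{scarselli} give collapse when $L<1$. The closest earlier bound is the spectral argument of Oono and Suzuki \cite{oono}. On a random regular graph it gives collapse up to order $\sqrt\Delta$, measured by the product of the Euclidean Lipschitz constants of the encoder and decoder. Section~\ref{sec:compare} shows that this barrier does not persist for the sensitivity of $f$ itself. Epping et al.\ \cite{epping} locate a non-oversmoothing phase for wide networks with random weights. Adam-Day et al.\ \cite{adamday} prove that graph classifiers become asymptotically constant on random graphs with independently drawn features. Our tradeoff resembles the law of robustness of Bubeck and Sellke \cite{bubeck}, with the edges in the role of the data.

\paragraph{Colorings of Random Regular Graphs}
We use the entropy inequalities of Bowen \cite{bowen} and Backhausz and Szegedy \cite{bs}. Our construction uses the second moment method for colorings \cite{an,bbs}, strengthened by concentration as in \cite{frieze}. It is inspired by frozen solutions of random constraint problems \cite{aco}. Nonlinear Poincar\'e inequalities \cite{adtt} are also uniform over embeddings, but they concern distances along edges rather than functions of whole neighborhoods.

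\section{A Collapse Threshold for Embeddings based on Set Functions}

We first state matching bounds for the 1-step model and extend the lower bound to several steps. We then turn to the training objective and to graphs of a given size. The proofs are in the supplemental material.

\subsection{The embedding model}

Let $\V=\{1,\dots,n\}$ with $n$ even, and let $\Delta\ge3$. The graph is the union of $\Delta$ independent uniform perfect matchings $\sigma_1,\dots,\sigma_\Delta$, viewed as involutions of $\V$. All nodes have one type. ``With high probability'' (whp) means with probability tending to $1$ as $n\to\infty$, with all other parameters fixed. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants. For $x:\V\to\R^d$ with mean $\bar x$, put
\[
\sd(x)^2=\frac1n\sum_v|x^v-\bar x|^2,\qquad
X^v=(x^{\sigma_1v},\dots,x^{\sigma_\Delta v}),\qquad f[x]^v=f(X^v).
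\]

\begin{definition}
A function $f:(\R^d)^\Delta\to\R^d$ has \emph{sensitivity} at most $L$ if
\[
|f(Y)-f(Y')|\le\frac L\Delta\sum_{i=1}^\Delta|Y_i-Y_i'|\qquad\text{for all }Y,Y'.
\]
\end{definition}

For a permutation invariant $f$, this says that $f$ is $L$-Lipschitz in the 1-Wasserstein distance between empirical measures.

\paragraph{1-step neighbors}
The lower bound does not need permutation invariance.

\begin{theorem}\label{thm:lower}
Fix $\Delta\ge3$ and $d\ge1$. Whp, simultaneously for all $x:\V\to\R^d$, all $L$ and all $f$ of sensitivity at most $L$,
\[
\sd(f[x])\le CL\sqrt{d/\Delta}\;\sd(x).
\]
\end{theorem}

The form used by GESF attains this bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $\Delta_0$ such that the following holds whp for fixed $\Delta\ge\Delta_0$ and $1\le d\le\Delta$. For every labeling $y:\V\to\{\pm1\}$ there are a set function
\begin{equation}\label{eq:form}
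f(Y)=\phi\Big(\frac1\Delta\sum_{i=1}^\Delta\psi(Y_i)\Big)
\end{equation}
of sensitivity at most $C\sqrt{\Delta/d}$ and an embedding $x$ in the unit ball of $\R^d$ such that \eqref{eq:model} holds at every node, and $y^vx^v_1\ge1/4$ for at least $0.99n$ nodes.
\end{theorem}

Here $x^v_1$ is the first coordinate. The latent width of $\psi$ is $2^{O(d)}$, independently of $n$.

\begin{corollary}\label{cor:threshold}
Let $L^*$ be the infimum of the sensitivities of permutation invariant functions for which \eqref{eq:model} has a non-constant solution. For fixed $\Delta\ge3$ and $d\ge1$, whp
\[
\frac1C\sqrt{\frac{\Delta}{\min\{d,\Delta\}}}\le L^*\le C\sqrt{\frac{\Delta}{\min\{d,\Delta\}}}.
\]
\end{corollary}

The matching model is simple with probability bounded away from zero, and conditioned on this it is contiguous to the uniform model \cite{wormald}. Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold} therefore also hold for a uniformly random simple $\Delta$-regular graph of even order.

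\paragraph{Multi-step neighbors}
Let $W_r$ be the set of words of length $r$ in $\{1,\dots,\Delta\}$ with no two consecutive letters equal. Its size is $N_r=\Delta(\Delta-1)^{r-1}$ for $r\ge1$, and $N_0=1$. Write $vw$ for the node reached from $v$ by following the matchings listed in $w$. Now let $f[x]^v=f((x^{vw})_{|w|\le R})$, where
\begin{equation}\label{eq:multi}
|f(Y)-f(Y')|\le\sum_{r=0}^R\frac{L_r}{N_r}\sum_{w\in W_r}|Y_w-Y'_w|.
\end{equation}
The constant $L_0$ measures dependence on the node's own vector. This setting includes GESF layers with a Lipschitz encoder and decoder and a polynomial filter of degree at most $R$.

\begin{theorem}\label{thm:multi}
Fix $\Delta\ge3$, $d,R\ge1$ and $\delta\in(0,1]$. Whp, for all $x$ and all $f,L_0,\dots,L_R$ satisfying \eqref{eq:multi},
\[
\sd(f[x])\le\Big(L_0+2\delta\sum_{r=0}^{R-1}L_r+C\sqrt{\frac{d\log(3/\delta)}{\Delta}}\sum_{r=1}^RL_r\Big)\sd(x).
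\]
\end{theorem}

Theorem~\ref{thm:lower} is the case $R=1$, $L_0=0$, $\delta=1$. For general $R$, $L_0=0$ and $d\le\Delta$, take $\delta=\sqrt{d/\Delta}$. A non-constant solution then needs $\sum_rL_r=\Omega\big(\sqrt{\Delta/(d\log(3\Delta/d))}\big)$. Some restriction on $L_0$ is necessary, since $L_0=1$ permits copying $x^v$.

\subsection{The overall objective}

GESF minimizes a representation error plus a supervised loss. By Theorem~\ref{thm:lower} and the triangle inequality, whp the representation error of the 1-step model always satisfies
\[
\frac1n\sum_v|x^v-f(X^v)|^2\ge\big(1-CL\sqrt{d/\Delta}\big)_+^2\,\sd(x)^2 .
\]
Well below the threshold, $f$ thus predicts the embedding barely better than a constant does. Above it, Theorem~\ref{thm:upper} shows that zero representation error is compatible with nearly fitting any labels, including pure noise.

Letting $n\to\infty$ prevents $f$ from memorizing the graph. At a given $n$ we can instead bound the size of the function class.

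\begin{theorem}\label{thm:finite}
Let $n$ be even, $\Delta\ge3$ and $d\ge1$. Let $\mathcal F$ be a finite class of 1-step functions of sensitivity at most $L$, fixed before the graph is drawn. With probability at least $1-e^{-n}$, all $f\in\mathcal F$ and all embeddings $x$ in the unit ball satisfy
\[
\sd(f[x])^2\le CL^2\,\frac{nd\log\Delta+\log|\mathcal F|+\Delta\log n}{n\Delta}.
\]
\end{theorem}

\section{Comparison with Spectral Bounds}\label{sec:compare}

\subsection{Comparison on random graphs}

Suppose $\psi$ and $\phi$ in \eqref{eq:form} have Lipschitz constants $L_\psi$ and $L_\phi$ for a Euclidean latent norm, of any width. Since $2\sd(x)^2$ is the mean squared distance between two nodes, these maps multiply $\sd$ by at most $L_\psi$ and $L_\phi$. Whp, averaging over neighbors multiplies it by at most $3/\sqrt\Delta$ (Lemma~\ref{lem:spectral}). A non-constant solution therefore needs $L_\psi L_\phi\ge\sqrt\Delta/3$ in every dimension. This is the argument of \cite{oono}.

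Our construction puts the maximum norm on the latent space and achieves $L_\psi L_\phi=O(\sqrt{\Delta/d})$ for large $\Delta$ and $d\le\Delta$. By Theorem~\ref{thm:lower}, no other norm or architecture gains more than a further constant factor.

\subsection{Comparison on other expanders}

Theorem~\ref{thm:lower} fails for some graphs with an asymptotically optimal spectral gap.

\begin{example}
Take the Paley graph on $p=2\Delta+1\ge13$ nodes, for a prime $p\equiv1\pmod4$. Distinct nodes share at most $\Delta/2$ neighbors. Assign them $\frac12$-separated points $z_a$ in the unit ball of $\R^d$, with $d=\lceil\log_2p\rceil$. Their neighborhood multisets $Z^a$ are then $\frac14$-separated in the Wasserstein distance $\mathsf W$. By Lemma~\ref{lem:bump},
\[
f(Y)=\sum_a\big(1-8\,\mathsf W(Y,Z^a)\big)_+z_a
\]
has sensitivity at most $8$, and $f(Z^a)=z_a$. This solution pulls back to every lift of the graph. Large random lifts have all nontrivial eigenvalues at most $2\sqrt{\Delta-1}+o(1)$ in absolute value \cite{bordenave}. In the same dimension, a random regular graph needs sensitivity $\Omega(\sqrt{\Delta/\log\Delta})$.
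\end{example}

\section{Conclusion and Future Work}

On large random $\Delta$-regular graphs with $d\le\Delta$, the 1-step model avoids collapse at sensitivity of order $\sqrt{\Delta/d}$ and no lower. Our construction is an existence proof, and its absolute constants are very large. We do not know whether such embeddings can be found efficiently or with latent width polynomial in $d$. It also remains to treat irregular degrees and several node types, and to decide whether the logarithm in the multi-step bound is needed.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplemental Material}\end{center}

We collect preliminary lemmas and then prove the lower bound, the construction and the finite-size bound. Lemmas~\ref{lem:entropy} and~\ref{lem:spectral} are versions of known results, proved here in the form we need.

\section{Preliminaries}

Write $H$ for entropy and $D$ for relative entropy. We use the inequalities of Hoeffding, Azuma, McDiarmid and Efron--Stein, and the standard bounds
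\begin{align}
\E_Pg&\le D(P\|P')+\log\E_{P'}e^g,\label{eq:dv}\\
P(E)\log(1/P'(E))&\le D(P\|P')+\log2.\label{eq:event}
\end{align}
We also use that $e^t\le1+t+t^2$ for $t\le1$, and that
\begin{equation}\label{eq:tail}
\Pr(\zeta>t)\le e^{-at^2}\ \text{ for all }t\ge0\quad\Longrightarrow\quad\E e^{a\zeta_+^2/2}\le2.
\end{equation}

\begin{definition}
Let $c$ be a coloring of $\V$ and let $v$ be a uniform node. The \emph{$r$-ball} of $v$ is the tuple $(c(vw))_{|w|\le r}$. Each entry has the law of $c(v)$, whose entropy we denote by $H(c)$. Let $D_r(c)$ be the relative entropy of the law of the $r$-ball with respect to the product of its marginals.
\end{definition}

\begin{lemma}[after \cite{bowen,bs}]\label{lem:entropy}
Fix $R\ge1$. Whp, uniformly over colorings $c$ with at most $n/\log^2n$ distinct $R$-balls,
\[
D_1(c)\le2H(c)+o(1),\qquad D_r(c)\le\frac{4N_r}{\Delta}H(c)+o(1)\quad(1\le r\le R).
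\]
\end{lemma}

\begin{proof}
Let $m=\lfloor n/\log^2n\rfloor$. A \emph{table} assigns to each node a tuple in $\{1,\dots,m\}^{\Delta+1}$, indexed by $0,\dots,\Delta$, and uses at most $m$ distinct tuples. Tables have $e^{O(m\log n)}$ possible empirical laws $\nu$, and at most $e^{nH(\nu)}$ tables have law $\nu$.

Say that $\sigma_i$ agrees with a table if entry $i$ at $v$ equals entry $0$ at $\sigma_iv$ for all $v$. Let $\nu_{0i}$ be the law of entries $0$ and $i$, and put $n_{ab}=n\nu_{0i}(a,b)$. Agreement requires that $n_{ab}=n_{ba}$ and that each $n_{aa}$ be even. By Stirling's formula it then has probability
\begin{equation}\label{eq:count}
\frac{\prod_{a<b}n_{ab}!\,\prod_a(n_{aa}-1)!!}{(n-1)!!}
=\exp\Big(-\frac n2H(\nu_{0i})+O(s\log n)\Big),
\end{equation}
where $s\le m$ is the number of nonzero $n_{ab}$. By a union bound, whp every table that agrees with all the matchings satisfies
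\[
H(\nu)\ge\frac12\sum_{i=1}^\Delta H(\nu_{0i})-(\log n)^{-1/2}.
\]
After renaming colors, the 1-balls of $c$ form such a table. Conditioning on entry $0$ gives $H(\nu)\le\sum_iH(\nu_{0i})-(\Delta-1)H(c)$. Together these yield $H(\nu)\ge(\Delta-1)H(c)-o(1)$.

Apply this to the coloring by $(r-1)$-balls, whose 1-ball carries the same information as the $r$-ball of $c$. By induction, the $r$-ball has entropy at least $(\Delta-1)^rH(c)-o(1)$. Hence
\[
D_r(c)\le\Big(\sum_{j=0}^rN_j-(\Delta-1)^r\Big)H(c)+o(1)=\frac{2((\Delta-1)^r-1)}{\Delta-2}H(c)+o(1).
\]
The coefficient equals $2$ for $r=1$ and is always at most $4N_r/\Delta$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Fix $R$, and let $(A_rg)(v)=\sum_{w\in W_r}g(vw)$. Whp, for $1\le r\le R$, the operator $A_r/N_r$ has norm at most $3/\sqrt\Delta$ on functions of mean zero.
\end{lemma}

\begin{proof}
Put $b=\Delta-1$. Friedman's theorem for the matching model \cite{friedman} states that whp $A_1$ has norm at most $2\sqrt b+o(1)$ on these functions. We have $A_2=A_1^2-\Delta I$ and $A_{r+1}=A_1A_r-bA_{r-1}$ for $r\ge2$. Thus $A_r=p_r(A_1)$, where
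\[
p_r(2\sqrt b\,t)=b^{r/2}\big(U_r(t)-U_{r-2}(t)/b\big)
\]
and $U_r$ is the Chebyshev polynomial of the second kind, with $U_{-1}=0$. For $|t|\le1$ we have $|U_r(t)|\le r+1$, so $|p_r(2\sqrt b\,t)|/N_r\le(r+1)b^{-r/2}<3/\sqrt\Delta$. The claim follows by continuity.
\end{proof}

\begin{lemma}\label{lem:bump}
Let $g_a\ge0$ be finitely many $K$-Lipschitz functions on a normed space, at most one of which is positive at each point. If the vectors $z_a$ have norm at most $1$, then $\sum_ag_az_a$ is $K$-Lipschitz.
\end{lemma}

\begin{proof}
The only nontrivial case is $g_a(u)>0$ and $g_b(u')>0$ with $a\ne b$. The sets $\{g_a>0\}$ are disjoint and open, so all the functions vanish at some point of the segment $[u,u']$. Apply the triangle inequality through that point.
\end{proof}

\section{The Lower Bound}

Partition $\R^d$ into the grid of cubes of side $\delta2^{-j}/\sqrt d$, and let $Q_j$ send each point to the lower corner of its cube. The partitions are nested, and the cubes have diameter $\delta2^{-j}$. We apply $Q_j$ to tuples entrywise.

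\begin{lemma}\label{lem:quant}
If $\E|X|^2\le1$, then $H(Q_jX)\le3d\log(3\cdot2^j/\delta)$.
\end{lemma}

\begin{proof}
Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<3$, an integer random variable $K$ has $H(K)\le\log3+2\E\log(1+|K|)$. Put $t=\delta2^{-j}\le1$. The $i$th index of the cube has absolute value at most $1+|X_i|\sqrt d/t$. Subadditivity and Jensen's inequality give $H(Q_jX)\le d\log3+2d\log(2+1/t)\le3d\log(3/t)$.
\end{proof}

The next lemma compares a dependent sample with an independent one. It combines chaining with relative entropy, in the spirit of \cite{aav}. Subtracting the average norm in the proof avoids any truncation of the vectors.

\begin{lemma}\label{lem:chain}
Let $(Z,Y_1,\dots,Y_N)$ take finitely many values. Suppose each $Y_i$ has the same law $\mu$ on $\R^d$, with $\E|Y_i|^2\le1$. Let $Y'\sim\mu^{\otimes N}$ be independent of $Z$, and let $K_j$ be the relative entropy of $(Z,Q_jY)$ with respect to $(Z,Q_jY')$. Suppose that $|g(z,u)-g(z,u')|\le\frac1N\sum_i|u_i-u'_i|$, and put $\bar g(z)=\E g(z,Y')$. Then for every $J\ge0$,
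\[
\|g(Z,Y)-\bar g(Z)\|_{L^2}\le\Big\|\frac1N\sum_i|Y_i|-\E|Y_1|\Big\|_{L^2}+2^{1-J}+7\sum_{j=0}^J2^{-j}\sqrt{\frac{K_j+1}N}.
\]
\end{lemma}

\begin{proof}
Define the scalar function
\[
\Psi(z,u)=|g(z,u)-\bar g(z)|-\frac1N\sum_i|u_i|+\E|Y_1|.
\]
It suffices to bound $\|\Psi(Z,Y)_+\|_{L^2}$ by the last two terms of the claim. The function $\Psi$ is $(2/N)$-Lipschitz in each $u_i$. For $u$ in the support of $Y'$, put
\[
\Psi_{-1}(z)=\E\Psi(z,Y'),\qquad\Psi_j(z,u)=\E[\Psi(z,Y')\mid Q_jY'=Q_ju]\quad(j\ge0).
\]
The Efron--Stein inequality, summed over the coordinates of $g$, gives $\Psi_{-1}\le N^{-1/2}$. Also $|\Psi-\Psi_J|\le2^{1-J}$. We claim that for each $z$ and all $j,t\ge0$,
\begin{equation}\label{eq:incr}
\Pr\big((\Psi_j-\Psi_{j-1})(z,Y')>t\big)\le\exp(-N4^jt^2/16).
\end{equation}

For $j\ge1$, condition on $Q_{j-1}Y'$. The variables $Q_jY'_i$ remain independent, and changing one of them changes $\Psi_j$ by at most $4\cdot2^{-j}/N$. The conditional mean of $\Psi_j$ is $\Psi_{j-1}$, so McDiarmid's inequality gives \eqref{eq:incr}.

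For $j=0$, note that if $u'$ differs from $u$ only in entry $i$, then
\[
\Psi(z,u)-\Psi(z,u')\le\frac{|u_i-u'_i|-|u_i|+|u'_i|}N\le\frac{2|u'_i|}N.
\]
Average this over $u'_i\sim\mu$. It follows that the increments $\zeta_i$ of the Doob martingale of $\Psi(z,Y')$ satisfy $\zeta_i\le b:=2/N$. By the Lipschitz property, their conditional variances are at most $b^2$. For $s\ge0$, the conditional mean of $e^{s\zeta_i}$ is therefore at most $e^{s^2b^2}$: use $e^t\le1+t+t^2$ if $sb\le1$, and $s\zeta_i\le s^2b^2$ otherwise. Hence $\E e^{s(\Psi-\Psi_{-1})}\le e^{4s^2/N}$. By Jensen's inequality the same bound holds with $\Psi_0$ in place of $\Psi$. Markov's inequality with $s=Nt/8$ gives \eqref{eq:incr}.

The difference $\Psi_j-\Psi_{j-1}$ depends only on $(z,Q_ju)$. By \eqref{eq:incr}, \eqref{eq:tail} and \eqref{eq:dv},
\[
\E\big[(\Psi_j-\Psi_{j-1})(Z,Y)_+^2\big]\le32\cdot4^{-j}(K_j+\log2)/N.
\]
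Sum the square roots over $j$, and add $N^{-1/2}+2^{1-J}$.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:lower} and~\ref{thm:multi}]
Work on the events of Lemmas~\ref{lem:entropy} and~\ref{lem:spectral}. The case $\sd(x)=0$ is trivial. Otherwise we translate and rescale $x$ and $f$ together, which preserves \eqref{eq:multi}, so that $\bar x=0$ and $\sd(x)=1$.

Let $J=\lceil\log_2\Delta\rceil$ and $c_j(v)=Q_jx^v$ for $j\le J$. At most $n/\log^4n$ nodes have $|x^v|>\log^2n$, and $O(n/\log^4n)$ of the $R$-balls contain such a node. The other $R$-balls of $c_j$ take $(\log n)^{O(1)}$ values. So for large $n$, Lemma~\ref{lem:entropy} applies to every $c_j$, uniformly in $x$.

Let $v$ be uniform, let $\mu$ be the law of $x^v$, and put $X_r=(x^{vw})_{w\in W_r}$. Let $f_R=f$. Obtain $f_{r-1}$ from $f_r$ by averaging its step-$r$ arguments over $\mu^{\otimes N_r}$. Each $f_r$ satisfies \eqref{eq:multi} with constants $L_0,\dots,L_r$. Define
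\[
F_r=f_r(Q_0X_0,\dots,Q_0X_{r-1},X_r),\qquad\widetilde F_r=f_r(Q_0X_0,\dots,Q_0X_r).
\]
Then
\begin{equation}\label{eq:round}
|f[x]^v-F_R|\le\delta\sum_{r<R}L_r,\qquad|\widetilde F_r-F_r|\le\delta L_r,\qquad\|F_0-f_0(0)\|_{L^2}\le L_0.
\end{equation}

For $r\ge1$ with $L_r>0$, apply Lemma~\ref{lem:chain} with $g=f_r/L_r$, $Y=X_r$ and $Z=(Q_0X_s)_{s<r}$. The pair $(Z,Q_jY)$ is a function of the $r$-ball of $c_j$, so data processing and the chain rule give $K_j\le D_r(c_j)$. By Lemmas~\ref{lem:entropy} and~\ref{lem:quant} and $N_r\ge\Delta$,
\[
\frac{K_j+1}{N_r}\le\frac{4H(c_j)+2}\Delta\le\frac{14d\log(3\cdot2^j/\delta)}\Delta.
\]
Lemma~\ref{lem:spectral}, applied to $v\mapsto|x^v|$ minus its mean, bounds the first term in Lemma~\ref{lem:chain} by $3/\sqrt\Delta$. Summing over $j$ gives
\[
\|F_r-\widetilde F_{r-1}\|_{L^2}\le CL_r\sqrt{d\log(3/\delta)/\Delta},
\]
which is trivial when $L_r=0$. Finally $\sd(f[x])\le\|f[x]^v-f_0(0)\|_{L^2}$. Telescope through $F_R,\widetilde F_{R-1},F_{R-1},\dots,F_0$ and use \eqref{eq:round}.
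\end{proof}

\section{The Construction}

We find a coloring in which most colors can be decoded from the neighbors with a margin. Brouwer's theorem then turns it into an exact solution.

Let $k$ be an integer with $k_0\le k\le c_0\Delta$. Here $k_0$ is a large absolute integer and $c_0\le1$ is a small positive absolute constant. Put
\[
q=2^k,\quad\ell=\log q,\quad\theta=\sqrt{\ell/\Delta},\quad\beta=2\theta,\quad\gamma=10^{-6},\quad\eta=\frac{10+2\log\ell}\ell+16\theta^2.
\]
The choice of $k_0$ and $c_0$ makes $1/\ell$, $\theta$ and $\eta$ as small as the proofs below require.

The alphabet is $\Sigma=\{\pm1\}\times\mathbb F_2^{k-1}$, of size $q$. Define the symmetric matrix
\[
h((s,u),(s',u'))=ss'(-1)^{u\cdot u'},
\]
and write $h_b\in\R^\Sigma$ for its columns. Each column sums to zero, and its negative is also a column. Distinct columns have inner product $0$ or $-q$. The operator norm of $h$ is $\sqrt{2q}$.

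\begin{definition}
A coloring $c:\V\to\Sigma$ is \emph{balanced} if its $q$ class sizes differ by at most $1$. Its \emph{scores} and \emph{energy} are
\[
S_a(v)=\frac1\Delta\sum_{i=1}^\Delta h(a,c(\sigma_iv)),\qquad\mathcal E(c)=\frac1n\sum_vS_{c(v)}(v).
\]
For each labeling $y$, fix a set $\Sigma_y\subseteq\Sigma$ of size $\lfloor q|y^{-1}(1)|/n\rfloor$. A balanced coloring is \emph{adapted} to $y$ if one of the sets $c^{-1}(\Sigma_y)$ and $y^{-1}(1)$ contains the other. These sets then differ in at most $n/q+q$ nodes.
\end{definition}

\begin{lemma}\label{lem:overlap}
For arrays $\pi,\pi'$ on $\Sigma^2$, let $\Gamma(\pi,\pi')=\sum\pi(a,a')\pi'(b,b')h(a,b)h(a',b')$. Let $\pi$ be a law with uniform marginals, and put $\kappa(\pi)=\Gamma(\pi,\pi)_+$ and $I(\pi)=2\ell-H(\pi)$. Then
\[
2\ell\,\frac{\kappa(\pi)}{1+\kappa(\pi)}-I(\pi)\le2\log\ell+8+\log2.
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi_1+\pi_2$, where $\pi_1$ keeps the entries that are at least $1/(q\ell^2)$. Let $\alpha$ be the mass of $\pi_1$. In the Frobenius norm, $\|\pi\|^2\le1/q$, $\|\pi_2\|^2\le1/(q\ell^2)$ and $|\Gamma(\pi',\pi'')|\le2q\|\pi'\|\|\pi''\|$ for all arrays. Hence
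\[
\Gamma(\pi,\pi)=\Gamma(\pi_1,\pi_1)+\Gamma(\pi_1,\pi_2)+\Gamma(\pi_2,\pi)\le\alpha^2+4/\ell,
\]
and so
\[
\frac{2\kappa}{1+\kappa}\le\frac{2\alpha^2}{1+\alpha^2}+\frac8\ell\le\alpha+\frac8\ell.
\]
The support of $\pi_1$ has uniform measure at most $\ell^2/q$. By \eqref{eq:event}, $I(\pi)\ge\alpha(\ell-2\log\ell)-\log2$. Combine the two bounds.
\end{proof}

\begin{lemma}\label{lem:energy}
Whp, every labeling has an adapted coloring $c$ with $\mathcal E(c)\ge(2-11\sqrt\eta)\theta$.
\end{lemma}

\begin{proof}
Fix a coloring with empirical law $\pi$ on a fixed finite alphabet, and let $\nu$ be an attainable law of $(c(v),c(\sigma_iv))$. There are $e^{n(H(\nu)-H(\pi))+O(\log n)}$ ways to prescribe the partner colors with this law. By \eqref{eq:count}, the law $\nu$ therefore occurs with probability
\begin{equation}\label{eq:ldp}
\exp\Big(-\frac n2D(\nu\|\pi\otimes\pi)+O(\log n)\Big).
\end{equation}
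There are polynomially many such laws. Let $\mathcal N$ count the balanced colorings with $\frac1n\sum_vh(c(v),c(\sigma_iv))\ge\beta$ for every $i$.

\emph{First moment.} The law $(1+\beta h)/q^2$ has relative entropy
\[
\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta)\le\tfrac12(\beta^2+\beta^4)
\]
with respect to the uniform law. It is a limit of attainable laws with $\E_\nu h\ge\beta$. To see this, replace $\beta$ by $\beta+n^{-1/2}$, round the edge counts down by $O(1)$, and match the remaining $O(1)$ nodes arbitrarily. Thus
\[
\frac1n\log\E\mathcal N\ge\ell-\frac\Delta4(\beta^2+\beta^4)-o(1).
\]

\emph{Second moment.} Regard a pair of balanced colorings as one coloring with law $\pi$ on $\Sigma^2$. Let $h',h''$ be the values of $h$ in the two coordinates of an edge. Both have mean $o(1)$ under $\pi\otimes\pi$. For $0\le t\le1$, it follows that
\[
\log\E_{\pi\otimes\pi}e^{t(h'+h'')}\le\log\big(1+(1+\kappa)\sinh^2t\big)+o(1)\le(1+\kappa)(t^2+t^4)+o(1),
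\]
where $\kappa=\kappa(\pi)$. Take $t=\beta/(1+\kappa)$ in \eqref{eq:dv}. Every $\nu$ with $\E_\nu h'\ge\beta$ and $\E_\nu h''\ge\beta$ then has
\[
D(\nu\|\pi\otimes\pi)\ge\frac{\beta^2}{1+\kappa}-\beta^4-o(1).
\]
At most $e^{n(2\ell-I(\pi))}$ pairs have law $\pi$. By \eqref{eq:ldp} and $\Delta\beta^2=4\ell$,
\[
\frac1n\log\frac{\E\mathcal N^2}{(\E\mathcal N)^2}\le\max_\pi\Big(2\ell\frac{\kappa(\pi)}{1+\kappa(\pi)}-I(\pi)\Big)+16\theta^2\ell+o(1).
\]
By continuity and compactness, we may take the maximum over laws with exactly uniform marginals. Now apply Lemma~\ref{lem:overlap} and $\Pr(\mathcal N>0)\ge(\E\mathcal N)^2/\E\mathcal N^2$. Since $8+2\log2<10$, we get $2^{-n}\Pr(\mathcal N>0)\ge e^{-n\eta\ell}$ for large $n$.

\emph{Concentration.} Fix $y$, and let $M_y$ be the largest energy of a coloring adapted to $y$. A uniform relabeling of the nodes preserves the law of the graph. It makes a given balanced coloring adapted with probability at least $2^{-n}$. Hence $\Pr(M_y\ge\beta)\ge e^{-n\eta\ell}$.

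Exchanging partners between two edges of one matching changes $M_y$ by at most $8/(n\Delta)$. When the $n\Delta/2$ edges are exposed one at a time, the martingale increments obey the same bound (see \cite[Theorem~2.19]{wormald}). By Azuma's inequality, each one-sided deviation of $M_y$ from its mean by $t$ has probability at most $e^{-n\Delta t^2/64}$. The upper tail forces $\E M_y\ge\beta-8\theta\sqrt\eta$. The lower tail then gives
\[
\Pr\big(M_y<\beta-11\theta\sqrt\eta\big)\le e^{-9n\eta\ell/64}\le e^{-n},
\]
because $\eta\ell\ge10$. Take a union bound over the $2^n$ labelings.
\end{proof}

\begin{lemma}\label{lem:margin}
Whp, every balanced coloring $c$ with $\mathcal E(c)\ge(2-11\sqrt\eta)\theta$ satisfies
\begin{equation}\label{eq:margin}
S_{c(v)}(v)\ge\max_{a\ne c(v)}S_a(v)+\theta/5
\end{equation}
at all but $\gamma n/2$ nodes.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of the 1-ball. Define a second law $P$ by drawing the center $a_0$ uniformly, and then drawing each neighbor $b$ independently with probability $e^{\beta h(a_0,b)}/(q\cosh\beta)$. By Lemma~\ref{lem:entropy} and $\log\cosh\beta\le\beta^2/2$,
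\[
D(\nu\|P)=(\Delta+1)\ell-H(\nu)-\Delta\beta\mathcal E(c)+\Delta\log\cosh\beta\le22\sqrt\eta\,\ell+o(1).
\]
Under $P$, given $a_0$, the score of $a$ is an average of $\Delta$ independent signs with mean $\tanh(\beta)\langle h_a,h_{a_0}\rangle/q$. This mean is at least $1.9\theta$ for $a=a_0$ and at most $0$ otherwise. Hoeffding's inequality gives
\[
P(S_{a_0}<1.7\theta)\le q^{-1/50},\qquad P\Big(\max_{a\ne a_0}S_a>1.5\theta\Big)\le q\cdot q^{-9/8}.
\]
So \eqref{eq:margin} fails with $P$-probability at most $2q^{-1/50}$. By \eqref{eq:event}, it fails with $\nu$-probability at most $(22\sqrt\eta\,\ell+1)/(\ell/50-\log2)\le\gamma/2$.
\end{proof}

For an array $\xi=(\xi_v)_{v\in\V}$ of vectors in $\R^\Sigma$ with mean $\bar\xi$, put
\[
(B\xi)_v=\frac1\Delta\sum_i\xi_{\sigma_iv}-\bar\xi.
\]
Let $\xi^c=(h_{c(v)})_v$. Let $\mathcal K(c)$ be the convex hull of the arrays $\xi^{c'}$, over colorings $c'$ that differ from $c$ in at most $\gamma n$ nodes.

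\begin{lemma}\label{lem:stable}
Whp, for every coloring $c:\V\to\Sigma$ and every $\xi\in\mathcal K(c)$, at most $\gamma n/2$ nodes have $\|(B\xi)_v-(B\xi^c)_v\|_\infty>\theta/25$.
\end{lemma}

\begin{proof}
Put $E_v=(B(\xi-\xi^c))_v$ and $\Lambda(\xi)=\frac1n\sum_v(\|E_v\|_\infty-\theta/50)_+$. By Markov's inequality it suffices to show that $\Lambda(\xi)\le\gamma\theta/100$. Since $\Lambda$ is convex, we may assume $\xi=\xi^{c'}$.

Color $v$ by the pair $(c(v),c'(v))$ if these differ, and by a blank otherwise. This coloring $\tilde c$ has $H(\tilde c)\le\log2+2\gamma\ell$, and $E_v$ is a function of its 1-ball. Let $E'$ be the same function under the product of the marginals. Each coordinate of $\Delta E'$ is a sum of $\Delta$ independent centered variables, bounded by $4$ in absolute value and of variance at most $4\gamma$. For $s=500\theta\le1/4$ we obtain
\[
\E\exp\big(s\Delta(\|E'\|_\infty-\theta/50)_+\big)\le1+2q\exp\big(4\gamma s^2\Delta-s\Delta\theta/50\big)=1+2q^{-8}\le2.
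\]
By \eqref{eq:dv} and Lemma~\ref{lem:entropy},
\[
s\Delta\Lambda(\xi)\le D_1(\tilde c)+\log2\le4\gamma\ell+3\log2+o(1)\le5\gamma\ell.
\]
Since $s\Delta=500\ell/\theta$, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Let $\Delta_0=k_0/c_0$ and $k=\max\{k_0,\min\{d,\lfloor c_0\Delta\rfloor\}\}$. Then $k_0\le k\le c_0\Delta$ and $c_0d/2\le k\le k_0d$. Work on the events of Lemmas~\ref{lem:energy}--\ref{lem:stable}. Given $y$, take $c$ from Lemma~\ref{lem:energy}.

Put $\rho=2^{-k_0-2}$. By volume, a ball of radius $1/4$ in $\R^d$ contains $2^{k_0d}\ge q$ points at mutual distance at least $\rho$. We can therefore choose $\rho$-separated points $z_a$, $a\in\Sigma$, that lie within $1/4$ of $e_1/2$ when $a\in\Sigma_y$ and within $1/4$ of $-e_1/2$ otherwise. Define
\[
\psi(z)=\sum_b\Big(1-\frac2\rho|z-z_b|\Big)_+h_b,\qquad
\phi_0(s)=\sum_a\min\Big\{1,\frac{10}\theta\big(s_a-\max_{b\ne a}s_b\big)_+\Big\}z_a.
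\]
Give $\R^\Sigma$ the maximum norm. By Lemma~\ref{lem:bump}, $\psi$ is $(2/\rho)$-Lipschitz and $\phi_0$ is $(20/\theta)$-Lipschitz. The values of $\phi_0$ lie in the unit ball. The values of $\psi$ lie in the convex hull of the columns of $h$, because these are closed under negation.

Consider the continuous map $T(\xi)_v=\psi(\phi_0((B\xi)_v))$ on $\mathcal K(c)$. Since $c$ is balanced, $(B\xi^c)_v=(S_a(v))_a+o(1)$ uniformly in $v$. Let $\xi\in\mathcal K(c)$. By Lemmas~\ref{lem:margin} and~\ref{lem:stable}, at all but $\gamma n$ nodes the coordinate $c(v)$ of $(B\xi)_v$ exceeds every other coordinate by at least
\[
\theta/5-2\theta/25-o(1)\ge\theta/10.
\]
At these nodes $\phi_0((B\xi)_v)=z_{c(v)}$ and $T(\xi)_v=h_{c(v)}$. At each remaining node, choose a random color $c'(v)$ with $\E h_{c'(v)}=T(\xi)_v$, and set $c'=c$ elsewhere. Then $T(\xi)=\E\xi^{c'}\in\mathcal K(c)$.

By Brouwer's theorem, $T$ has a fixed point $\xi\in\mathcal K(c)$. Set
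\[
x^v=\phi_0((B\xi)_v),\qquad\phi(s)=\phi_0(s-\bar\xi).
\]
Then $\psi(x^v)=\xi_v$ for every $v$, so $x^v=\phi\big(\frac1\Delta\sum_i\psi(x^{\sigma_iv})\big)$ at every node. The sensitivity is at most $40/(\rho\theta)\le C\sqrt{\Delta/d}$. Finally, $x^v=z_{c(v)}$ at all but $\gamma n$ nodes, and $c$ is adapted to $y$. Hence $y^vx_1^v\ge1/4$ at all but $\gamma n+n/q+q\le n/100$ nodes.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:threshold}]
For a non-constant solution, Theorem~\ref{thm:lower} gives $L\ge\sqrt{\Delta/d}/C$. Also $L\ge1$, because the diameter of $f[x]$ is at most $L$ times that of $x$.

For the upper bound we may assume $d\le\Delta$, by leaving extra coordinates unused. If $\Delta\ge\Delta_0$, apply Theorem~\ref{thm:upper} to a labeling with two equal classes. If $\Delta<\Delta_0$, use $\operatorname{tr}A_1^2\ge n\Delta$. For $n\ge2\Delta$ this gives an eigenvector of mean zero whose eigenvalue satisfies $\lambda^2\ge\Delta/2$. It solves \eqref{eq:model} for $f(Y)=\lambda^{-1}\sum_iY_i$, which has sensitivity at most $\sqrt{2\Delta_0}$.
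\end{proof}

\section{Graphs of a Given Size}

\begin{lemma}\label{lem:haf}
Let $\sigma$ be a uniform perfect matching and let $g_v:\V\to[0,\infty)$ for $v\in\V$. With norms taken under the uniform law on $\V$,
\[
\E\prod_vg_v(\sigma v)\le\sqrt n\prod_v\|g_v\|_{L^4}.
\]
\end{lemma}

\begin{proof}
Let $M_{uv}=g_u(v)g_v(u)$. The left side equals $\operatorname{haf}(M)/(n-1)!!$, where the hafnian sums the products of entries over perfect matchings. Ordered pairs of perfect matchings correspond, with the same weights, to permutations whose cycles are all even. So $\operatorname{haf}(M)^2\le\operatorname{per}(M)$, as in \cite{af}. Also $((n-1)!!)^2\ge n!/n$. For a uniform permutation $\tau$, the square of the left side is therefore at most
\[
n\,\E\prod_vg_v(\tau v)g_v(\tau^{-1}v)\le n\,\E\prod_vg_v(\tau v)^2\le n\prod_v\|g_v^2\|_{L^2}.
\]
The first step is Cauchy--Schwarz. The second is the inequality of Carlen, Lieb and Loss \cite{cll}: an $n\times n$ matrix with rows $a_v$ has permanent at most $n!\,n^{-n/2}\prod_v|a_v|$.
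\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:finite}]
Rescale the outputs so that $L=1$, and first fix $f$ and $x$. For uniform $u\in\V^\Delta$, let $t(u)$ be the distance of $f(x^{u_1},\dots,x^{u_\Delta})$ from its mean. Efron--Stein gives $\E t\le\Delta^{-1/2}$, and McDiarmid gives $\Pr(t>\Delta^{-1/2}+s)\le e^{-\Delta s^2/2}$. By \eqref{eq:tail}, the function $g=\exp\big(\Delta(t-\Delta^{-1/2})_+^2/16\big)$ has $\E g^4\le2$. Applying Lemma~\ref{lem:haf} to each matching in turn yields
\[
\E\prod_vg(\sigma_1v,\dots,\sigma_\Delta v)\le n^{\Delta/2}\,2^{n/4}.
\]
The unit ball has a $\Delta^{-1/2}$-net of size at most $(3\sqrt\Delta)^d$. Apply Markov's inequality and take a union bound over $\mathcal F$ and over all embeddings with values in this net. With probability at least $1-e^{-n}$, all of them satisfy
\[
\frac\Delta{16}\sum_v\big(t(\sigma_1v,\dots,\sigma_\Delta v)-\Delta^{-1/2}\big)_+^2\le2n+\frac\Delta2\log n+\log|\mathcal F|+nd\log(3\sqrt\Delta).
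\]
Since $\sd(f[x])^2\le\frac1n\sum_vt(\sigma_1v,\dots,\sigma_\Delta v)^2$, this proves the bound for embeddings in the net. Rounding any other embedding to the net moves each $f(X^v)$ by at most $\Delta^{-1/2}$, which only changes the constant.
\end{proof}

\end{document}
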